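# A Mismatch Theorem for Human-Powered Categorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of placing objects in a category hierarchy by asking multiple-choice questions, when the plan of questions is built from an inaccurate estimate of the category distribution. We prove that any decision tree that is optimal for an estimate $q$ has expected cost

$$\mathsf{OPT}(p)+O\Big(\sqrt{\mathsf{OPT}(p)\,\mathsf{KL}(p\|q)}+\mathsf{KL}(p\|q)\Big)$$

under the true distribution $p$. The hidden constant depends neither on the hierarchy nor on the number of questions asked in parallel, and the bound is tight. This is an analogue of the wrong-code theorem of source coding, in a setting where entropy does not determine the optimal cost. As consequences, we reduce categorization to prediction under log-loss, merge any $N$ strategies into one whose cost is $1+\lambda$ times that of the best plus $O(\log N/\lambda)$, and obtain the optimal additive term for online categorization in random order. We also give an FPTAS for parallel questions, and show that the inequality extends to a class of graphs exactly when the class has bounded treewidth.

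## 1. Introduction

Large collections of objects are often labeled by paid workers. When the categories form a hierarchy, a worker can be shown one category and asked which of its subcategories, if any, contains the object. Wu et al. (2016) modeled a plan of such questions as a decision tree and studied how to minimize its expected cost for a given category distribution. Essentially the same object is known in data structures as a *search tree on a tree* (Bose et al., 2020; Berendsohn & Kozma, 2022).

In practice the distribution is only an estimate. For example, Bob curates photographs of insects. His classifier assigns each photograph a probability for every species, and he gives the workers the plan that is optimal for these probabilities. The classifier may be wrong by several bits per photograph. Bob would like to know how many extra questions this costs him.

**Motivating Applications:** The same issue arises in the following settings.

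*Machine-Assisted Labeling:* Classifiers are trained to minimize log-loss, whereas the requester pays per question. We need to relate the two objectives.

*Competing Plans:* Several models may each propose a plan, and we do not know which suits the current object.

*Online Categorization:* The only estimate available may be the frequencies of the objects labeled so far.

For prefix codes the answer is classical. A Shannon code for $q$ has expected length at most $H(p)+\mathsf{KL}(p\|q)+1$ bits under $p$, and no code beats the entropy $H(p)$ (Cover & Thomas, 2006). This argument fails for hierarchies because entropy is not a lower bound: one question settles a star with a million equally likely leaves. Existing guarantees for tree search with distributional predictions are nevertheless stated in terms of $H(p)$ (Dinitz & Dong, 2026), so they can exceed the optimum by an unbounded factor. We therefore ask: *how much worse than the true optimum is a plan that was optimized for the wrong distribution?*

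**Our Contributions:** Let $n$ be the number of categories.

- (Section 3) We answer this question with a tight bound that has leading constant 1 and does not depend on $n$. It holds for every optimal tree, however ties are broken, and for any number of questions per phase. We also give an FPTAS for the multiple-question setting, whose approximability Wu et al. left open.
- (Section 4) We derive guarantees for classifiers and for combining strategies. We replace $O(H(p))$ by $(1+\lambda)\mathsf{OPT}(p)$ in the bound of Dinitz & Dong. For objects in random order, we reduce the additive term $O(n^2\ln n/\lambda)$ in the online bound of Wu et al. to the optimal $O(n/\lambda)$.
- (Section 5) We characterize the graph classes on which such an inequality holds.

All proofs are given in the text or the appendices.

## 2. Framework

### 2.1. Workflow

The hierarchy $\mathcal T$ is a rooted tree with node set $V$, where $|V|=n\ge2$. Each object has a target $x\in V$. A question at $u$ reveals whether $x=u$ and, if not, which component of $\mathcal T-u$ contains $x$. Answers are correct.

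Questions are asked in phases of at most $k$ questions each, until one candidate remains. The cost is the number of phases. The basic problem is the case $k=1$.

We allow questions at leaves. This does not change the optimum, since the question at the parent is at least as informative.

### 2.2. Adaptive Strategies and Decision Trees

A *region* is a nonempty connected subset of $V$. For a region $R$ and $U\subseteq R$, let $\Phi_R(U)$ be the partition of $R$ into the singletons of $U$ and the components of $R-U$. If the target lies in $R$, asking $U$ reveals exactly which part contains it.

**Definition 1 (Decision Tree).** *A decision tree on $R$ is a rooted tree whose vertices, called states, are regions. Its root is $R$ and its leaves are the singletons. Each internal state $E$ asks a nonempty set $U\subseteq E$ with $|U|\le k$, and its children are the members of $\Phi_E(U)$.*

Every adaptive strategy yields a decision tree that is no slower on any target. It suffices to omit questions outside the current set of candidates, whose answers are forced, and phases that become empty.

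Write $\mathsf{dep}_{\mathcal D}(E)$ for the depth of a state, and $\mathsf{dep}_{\mathcal D}(x)$ for that of the leaf $\{x\}$.

**Definition 2 (Cost).** *For nonnegative weights $\mu$, let*

$$\mathsf{cost}_\mu(\mathcal D)=\sum_x\mu(x)\,\mathsf{dep}_{\mathcal D}(x)=\sum_{E\text{ internal}}\mu(E).$$

*Let $\mathsf{OPT}_\mu(R)$ be the minimum over decision trees on $R$, and let $\mathsf{OPT}(\mu)=\mathsf{OPT}_\mu(V)$.*

For distributions $p$ and $q$, let $\mathsf{KL}(p\|q)=\sum_xp(x)\ln(p(x)/q(x))$.

**Remark:** In a search tree on a tree, the target itself must be queried. This is the special case in which every node receives a new leaf that carries its weight. Our upper bounds therefore cover these trees, and in particular binary search trees.

## 3. Decision Trees for an Estimated Distribution

### 3.1. The Mismatch Theorem

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. For every hierarchy, every $k\ge1$, all distributions $p,q$ with $\mathsf{KL}(p\|q)<\infty$, and every decision tree $\mathcal A$ that is optimal for $q$,*

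$$\mathsf{cost}_p(\mathcal A)-\mathsf{OPT}(p)\le\gamma\sqrt{\mathsf{cost}_p(\mathcal A)\,\mathsf{KL}(p\|q)}.\tag{1}$$

Solving the quadratic inequality gives, for every $\lambda\in(0,1]$,

$$\mathsf{cost}_p(\mathcal A)\le\mathsf{OPT}(p)+\gamma\sqrt{\mathsf{OPT}(p)\,\mathsf{KL}(p\|q)}+\gamma^2\mathsf{KL}(p\|q),\tag{2}$$

$$\mathsf{cost}_p(\mathcal A)\le(1+\lambda)\mathsf{OPT}(p)+\frac{2\gamma^2}{\lambda}\mathsf{KL}(p\|q).\tag{3}$$

**Intuitions:** We turn $q$ into $p$ by correcting the branching probabilities of $\mathcal A$ from the top down. Each stage treats the states whose $p$-masses agree within a factor of two. Below those states the distribution is still proportional to $q$, so $\mathcal A$ is still optimal there.

The tree that is optimal for the intermediate distribution may look very different from $\mathcal A$. However, it loses weight geometrically along every path. A counting argument shows that, averaged over all stages, it spends $O(1)$ phases in mean square on the distinctions being corrected. The Cauchy–Schwarz inequality and the chain rule for $\mathsf{KL}$ then give (1). The proof is in Appendices A and B.

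### 3.2. Tightness

Both error terms in (2) are necessary, even for plans designed to be robust.

**Theorem 2.** *Let $k=1$. For every integer $L\ge1$ and every $\kappa>0$, there are a hierarchy and a distribution $q$ with the following property. For every randomized decision tree there is a distribution $p$ with $\mathsf{OPT}(p)\le2L$ and $\mathsf{KL}(p\|q)\le\kappa$ on which its expected cost is $\mathsf{OPT}(p)+\Omega(\sqrt{L\kappa}+\kappa)$.*

**Remark:** Theorem 1 fails for the yes-or-no questions of Parameswaran et al. (2011). Let $q$ be uniform on the leaves of a star. Some leaf needs $\Omega(n)$ such questions, yet the point mass at that leaf has optimal cost 1 and divergence less than $\ln n$.

### 3.3. Construction

Theorem 1 concerns exactly optimal trees. The next result makes it algorithmic.

**Theorem 3.** *Given $\mathcal T$, $k$ and positive integer weights of total $W$, an optimal decision tree can be computed in time polynomial in $W$. The exponent does not depend on $k$.*

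Given $q$ and an integer $M$, apply Theorem 3 to the weights $\lfloor Mq(x)\rfloor+1$. Their normalization $\tilde q$ satisfies $\tilde q\ge q/(1+n/M)$, so

$$\mathsf{KL}(p\|\tilde q)\le\mathsf{KL}(p\|q)+n/M\quad\text{for all }p.$$

All depths are less than $n$, so the resulting tree also has $q$-cost at most $\mathsf{OPT}(q)+n^2/M$. Since $\mathsf{OPT}(q)\ge1$, this is an FPTAS, even when $k$ is part of the input.

## 4. Learning the Plan

### 4.1. Classifiers

Suppose that an object has features $Z$ and that its target has conditional distribution $p_Z$. The best expected cost achievable from the features is $\mathsf{OPT}^*=\mathbb E\,\mathsf{OPT}(p_Z)$. A classifier that outputs $q_Z$ has excess log-loss $\xi=\mathbb E\,\mathsf{KL}(p_Z\|q_Z)$. Averaging (2) and applying Cauchy–Schwarz gives the following.

**Corollary 1.** *Following an optimal tree for $q_Z$ has expected cost at most $\mathsf{OPT}^*+\gamma\sqrt{\mathsf{OPT}^*\xi}+\gamma^2\xi$.*

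Theorem 1 also limits what any classifier can achieve. Let $q$ be the marginal distribution of the target and average (1). Features that have mutual information $I$ with the target save at most $\gamma\sqrt{\mathsf{OPT}(q)\,I}$ phases in expectation.

### 4.2. Combining Strategies

Suppose that, before each object, each of $N$ experts proposes a decision tree. Fix weights $w_i>0$ with $\sum_iw_i\le1$.

**Theorem 4.** *For every $\lambda\in(0,1]$ there is a randomized online algorithm whose expected total cost, on every sequence of objects, is at most*

$$\min_i\Big\{(1+\lambda)L_i+\frac{2\gamma^2}{\lambda}\ln\frac1{w_i}\Big\},$$

*where $L_i$ is the total cost of expert $i$. At an additional cost of $\delta$ per object, it runs in time $\mathrm{poly}(n,N,1/\delta)$ per object.*

The standard bound for following a random expert multiplies the last term by the maximum depth. Theorem 4 has no such factor, so it is useful even for a single object. The next corollary is an example.

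**Corollary 2.** *Let $k=1$ and let $\mathcal T$ have pathwidth $\omega$. For every $q$ and $\lambda\in(0,1]$ there is a randomized decision tree whose expected cost under every $p$ is at most*

$$(1+\lambda)\mathsf{OPT}(p)+O\big(\omega\log(2+\eta)+\lambda^{-1}\log(2/\lambda)\big),$$

*where $\eta$ is the earth mover's distance between $p$ and $q$ in the tree metric.*

Centroid search shows that $\mathsf{OPT}(p)\le H(p)+1$, with $H$ in bits. Corollary 2 thus strengthens the bound $O(H(p)+\omega\log\eta)$ of Dinitz & Dong (2026), at the price of randomization.

### 4.3. Unknown A-Priori Probabilities

Now suppose that nothing is known about the $m$ objects. Let $\mathsf{offline}^*$ be the total cost of the best single decision tree in hindsight.

**Algorithm 1** SmoothedLeader

```
1: w(u) ← 1 for every node u
2: for each arriving object do
3:     Construct an optimal decision tree for w (Theorem 3)
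4:     Follow it to obtain the target x
5:     w(x) ← w(x) + 1
6: end for
```

**Theorem 5.** *If the objects arrive in uniformly random order, Algorithm 1 has expected cost $\mathsf{offline}^*+O(\sqrt{n\cdot\mathsf{offline}^*})$. This is at most $(1+\lambda)\mathsf{offline}^*+O(n/\lambda)$ for all $\lambda>0$ simultaneously. For $k=1$, no online algorithm improves either error term by more than a constant factor in the worst case.*

The algorithm is deterministic and takes polynomial time. When the objects are available in advance, shuffling them produces the random order.

**Remark:** For an arbitrary order and known $m$, apply Theorem 4 with one optimal tree for each possible vector of category counts. Then

$$\ln N\le n\ln\big(e(1+m/n)\big)\le n\ln(e/\lambda^2)+\lambda^2m.$$

Since $m\le\mathsf{offline}^*$, rescaling $\lambda$ gives cost $(1+\lambda)\mathsf{offline}^*+O(\frac n\lambda\log\frac2\lambda)$. We do not claim polynomial time for this variant.

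## 5. Extension to Graphs

Definitions 1 and 2 make sense in any connected graph $G$. There, a strategy learns which component contains the target once all nodes asked so far are deleted. For $k=1$, let $\gamma(G)$ be the least constant for which (1) always holds in $G$.

**Theorem 6.** *If $G$ has treewidth $\tau\ge1$, then $\gamma(G)=O(\tau\log2\tau)$. If $\tau\ge4$, then $\gamma(G)=\Omega(\sqrt{\tau/\log\tau})$. Hence (1) holds with a uniform constant on a class of graphs if and only if the class has bounded treewidth.*

## 6. Related Work

Parameswaran et al. (2011) studied human-assisted search with yes-or-no questions. Wu et al. (2016) studied the multiple-choice model used here and gave a 2-approximation and an FPTAS for $k=1$. They proposed two further directions: the use of machine learning, and the approximability of the multiple-question setting.

**Decision Trees:** Geometric decay of weight in optimal trees was used by Cicalese et al. (2011; 2014) and by Wu et al. Berendsohn et al. (2023) proved a sharp form for search trees on trees. Lemma 2 extends this idea to a decay rate that grows with $k$. The facts in Lemma 1 are standard in this line of work. Our dynamic program combines the bounded-height method of Cicalese et al. and Wu et al. with the generalized vertex rankings of Zhou et al. (1995).

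**Learning and Prediction:** On paths, entropy essentially determines the optimum (Mehlhorn, 1975). Robustness bounds for ordered search are known in KL divergence (Chen et al., 2022) and in earth mover's distance (Dinitz et al., 2024; Dong, 2027). The closest work on general trees is that of Dong & Dinitz (2026) and Dinitz & Dong (2026), whose bounds do not compare against $\mathsf{OPT}(p)$. Berendsohn & Kozma (2022) achieve static optimality online within a constant factor, in a model that also charges for restructuring.

Our use of a one-sided chi-square bound with the chain rule follows Marton (1996). The passage from an exponential moment bound to Theorem 4 follows Vovk's aggregating algorithm (Vovk, 1998).

## 7. Future Work

We have not optimized the constant $\gamma$ or the exponent in Theorem 3, and both are large. We leave open whether the additive term $O(n/\lambda)$ is achievable in polynomial time for adversarial orders, and what the exact dependence on treewidth is. It would also be valuable to extend Theorem 1 to workers who make mistakes.

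## A. Structure of Optimal Trees

### A.1. Preliminaries

For a region $R$, let $\mathsf{top}_{\mathcal D}(R)$ be the lowest state of $\mathcal D$ that contains $R$.

**Lemma 1.** *The following hold in any connected graph.*

*(a) Given $\mathcal D$ and a region $R$ inside its root, there is a decision tree on $R$ in which each $x$ has depth at most the number of states of $\mathcal D$ that contain $x$ and ask a node of $R$.*

*(b) If $|R|\ge2$, then $\mathsf{top}_{\mathcal D}(R)$ asks a node of $R$. Hence at most $k$ disjoint non-singleton regions have the same top.*

*(c) $\sum_{x\in R}\mu(x)\mathsf{dep}_{\mathcal D}(x)\ge\mu(R)\,\mathsf{dep}_{\mathcal D}(\mathsf{top}_{\mathcal D}(R))+\mathsf{OPT}_\mu(R)$.*

*(d) Subtrees of optimal trees are optimal. If the $R_i$ are disjoint regions inside $R$, then $\sum_i\mathsf{OPT}_\mu(R_i)\le\mathsf{OPT}_\mu(R)$.*

*Proof.* For (a), run $\mathcal D$ on targets in $R$ and omit the questions whose answers are forced. For (b), a connected set that avoids the questions of a state lies within one child of that state. For (c), apply (a) to the subtree at $\mathsf{top}_{\mathcal D}(R)$. For (d), a suboptimal subtree could be replaced by a better one. The inequality follows by applying (a) to an optimal tree on $R$ and each $R_i$. □

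### A.2. Shrinkage

Call the search problem *$h$-shrinking* if, for all weights $\mu$ and every $\mu$-optimal tree, each state $E'$ that lies $h$ levels below a state $E$ satisfies $\mu(E')\le\mu(E)/(k+1)$.

**Lemma 2.** *For every hierarchy and every $k$, the problem is $76$-shrinking.*

*Proof.* By Lemma 1(d), we may assume that $E$ is the root of an optimal tree $\mathcal D$ and that $\mu(E)=1$. Let $U_1,U_2,\dots$ be the question sets on the path to a state $E'$. Recall that every set of nodes in a tree has a *centroid*: a node whose deletion leaves at most half of the set in each component.

*Claim 1: if $E'$ has depth 4, then $\mu(E')\le2/3$.*

Ask a centroid of $U_1\cup\dots\cup U_4$. In two more phases, ask the at most $2k$ nodes of this union that lie in the component found. All answers at the union are now known, and we continue with $\mathcal D$.

Targets in $E'$ save at least one phase, and the others lose at most two. Optimality gives $\mu(E')\le2(1-\mu(E'))$, which proves the claim.

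*Claim 2: if $k\ge4$ and $E'$ has depth 3, then $\mu(E')\le32/(k-3)$.*

For $Q\subseteq E$, let $\partial Q$ be the set of nodes of $E\setminus Q$ adjacent to $Q$. We first find a set $Q$ with

$$\mu(Q)\le\frac{16}{k-3},\qquad|(U_1\setminus Q)\cup\partial Q|\le k-1.\tag{4}$$

If $|U_1|<k$, take $Q=\emptyset$. Otherwise mark the nodes of $U_1$ and cluster $E$ from the bottom up, in the manner of Frederickson (1985). While some remaining node has at least three remaining marks strictly below it, do the following.

1. Choose a lowest such node $z$. Each remaining child subtree of $z$ holds at most three marks.
2. Pack whole child subtrees greedily into groups of three to five marks, leaving at most two marks unpacked. At least one group is formed.
3. Delete $z$ and everything below it.

Suppose that $g$ groups are formed in total. Each iteration deletes at most three marks outside its groups, and at most three marks survive at the end. Hence $k\le8g+3$.

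The boundary of a group consists of its own node $z$ and the previously chosen nodes whose parents lie in the group. At most $g$ nodes are chosen, so $\sum(|\partial Q|-1)\le g$, where the sum is over the groups. Thus at least $g/2$ groups have $|\partial Q|\le2$. The lightest of them has weight at most $2/g$ and holds at least three marks, so it satisfies (4).

In the first phase, ask $(U_1\setminus Q)\cup\partial Q$ together with a centroid of $U_2\cup U_3$. The resulting region is either inside $Q$ or disjoint from $Q$.

- If it is inside $Q$, run $\mathcal D$ from the start.
- Otherwise all answers at $U_1$ are known. If they lead towards $E'$, use one phase to ask the at most $k$ nodes of $U_2\cup U_3$ in the current region. Then continue with $\mathcal D$.

Targets in $Q$ lose at most one phase, no other target loses, and targets in $E'\setminus Q$ save one. Therefore $\mu(E'\setminus Q)\le\mu(Q)$, and the claim follows.

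If $k\le2047$, apply Claim 1 nineteen times and use $(2/3)^{19}<2^{-11}$. If $k>2047$, then $32/(k-3)\le(k+1)^{-1/2}$, and two applications of Claim 2 suffice. □

## B. Proof of Theorem 1

Theorem 1 follows from Lemma 2 and the next proposition, which holds in any connected graph.

**Proposition 1.** *If the problem is $h$-shrinking, then (1) holds with $\gamma=O(h\log2h)$.*

### B.1. Interpolation

Let $L=\mathsf{cost}_p(\mathcal A)$ and $\mathsf{reg}(\mu)=\mathsf{cost}_\mu(\mathcal A)-\mathsf{OPT}(\mu)$. We have $\mathsf{reg}(q)=0$, and we must bound $\mathsf{reg}(p)$.

For $j\ge0$, let $I_j$ be the set of internal states $C$ of $\mathcal A$ with $p(C)>2^{-j}$. Put $N_j=|I_j|$ and $L_j=\sum_{C\in I_{j+1}\setminus I_j}p(C)$. Then

$$\sum_jL_j=L,\qquad\sum_j2^{-j}N_j\le2L,\tag{5}$$

because each internal state $C$ contributes at most $2p(C)$ to the second sum.

The maximal states of $\mathcal A$ outside $I_j$ form a partition $P_j$ of $V$, and $P_{j+1}$ refines $P_j$. Define

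$$\mu_j(x)=p(C)\,\frac{q(x)}{q(C)}\qquad\text{for }x\in C\in P_j,$$

with $\mu_j(x)=0$ if $p(C)=0$. This is well defined because $q(C)=0$ implies $p(C)=0$. We have $\mu_0=q$, and $\mu_j=p$ for all large $j$.

Fix $j$. A *cell* is a member of $P_j\cap I_{j+1}$, so every cell $C$ satisfies $2^{-j-1}<p(C)\le2^{-j}$. A *piece* is a member $Y$ of $P_{j+1}$ that lies in a cell and has $q(Y)>0$. The distributions $\mu_j$ and $\mu_{j+1}$ differ only on the pieces. Let

$$\Delta(Y)=p(Y)-\mu_j(Y),\qquad K_j=\sum_{\text{pieces }Y}p(Y)\ln\frac{p(Y)}{\mu_j(Y)}.$$

The values $\Delta(Y)$ sum to zero within each cell. Both distributions are proportional to $q$ on each piece, so $K_j=\mathsf{KL}(p\|\mu_j)-\mathsf{KL}(p\|\mu_{j+1})$. Consequently,

$$\sum_jK_j=\mathsf{KL}(p\|q).\tag{6}$$

For $\theta\in(0,1)$, let $\mu=(1-\theta)\mu_j+\theta\mu_{j+1}$, and let $\mathcal B$ be optimal for $\mu$. Note that $\mu$ and $p$ give the same mass to every member of $P_j$ and of $I_j$.

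As a function of $\theta$, $\mathsf{reg}(\mu)$ is a maximum of finitely many affine functions. At all but finitely many $\theta$, therefore,

$$\frac{d}{d\theta}\mathsf{reg}(\mu)=\sum_x\big(\mu_{j+1}(x)-\mu_j(x)\big)\big(\mathsf{dep}_{\mathcal A}(x)-\mathsf{dep}_{\mathcal B}(x)\big).\tag{7}$$

For a node $x$ in a piece $Y$ of a cell $C$, define:

- $a(Y)=\mathsf{dep}_{\mathcal A}(Y)-\mathsf{dep}_{\mathcal A}(C)$;
- $F(x)=\mathsf{top}_{\mathcal B}(C)$;
- $E(x)$, the lowest state of $\mathcal B$ that contains $x$ and is not contained in $Y$;
- $\psi(x)$, the number of states on the path from $F(x)$ down to $E(x)$, both included.

Since $Y\subsetneq C$, the state $E(x)$ does lie at or below $F(x)$.

**Lemma 3.** *There are numbers $b(Y)$, each between $0$ and the $\mu$-average of $\psi$ on $Y$, such that the right side of (7) equals $\sum_Y\Delta(Y)\big(a(Y)-b(Y)\big)$.*

*Proof.* On a piece $Y\subset C$, the weights $\mu$ are a positive multiple of $q$. So the subtree of $\mathcal A$ at $Y$ is optimal for $\mu$, and

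$$\sum_{x\in Y}\mu(x)\mathsf{dep}_{\mathcal A}(x)=\mu(Y)\big(\mathsf{dep}_{\mathcal A}(C)+a(Y)\big)+\mathsf{OPT}_\mu(Y).$$

Let $d_C=\mathsf{dep}_{\mathcal B}(\mathsf{top}_{\mathcal B}(C))$, and define $b(Y)$ by

$$\sum_{x\in Y}\mu(x)\mathsf{dep}_{\mathcal B}(x)=\mu(Y)\big(d_C+b(Y)\big)+\mathsf{OPT}_\mu(Y).$$

Lemma 1(c) gives $b(Y)\ge0$.

The maximal states of $\mathcal B$ contained in $Y$ partition $Y$, and the one containing $x$ has depth $d_C+\psi(x)$. By Lemma 1(d), their subtrees have total cost at most $\mathsf{OPT}_\mu(Y)$. This gives the upper bound on $b(Y)$.

On $Y$ we have $\mu_{j+1}-\mu_j=\Delta(Y)\mu/\mu(Y)$. Substitute the two displays into (7). The terms $\mathsf{OPT}_\mu(Y)$ cancel. The terms $\mathsf{dep}_{\mathcal A}(C)-d_C$ vanish because $\Delta$ sums to zero in each cell. □

It remains to bound the contributions of $a$ and $b$.

### B.2. Key Lemma 1

**Lemma 4.** $\sum_Y\Delta(Y)a(Y)\le\sqrt{12hL_jK_j}$.

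*Proof.* Fix a cell $C$. Each state of $I_{j+1}$ inside $C$ carries more than half of $p(C)$. These states therefore form a chain $C=C_0\supset\dots\supset C_{\ell-1}$, and $a(Y)$ counts those that contain $Y$.

Put $\alpha_i=p(C_i)/p(C)>1/2$ and $\beta_i=q(C_i)/q(C)$. The cell contributes $p(C)\sum_i(\alpha_i-\beta_i)$ to the sum. Shrinkage of $\mathcal A$ under $q$ gives $\beta_i\le2^{-\lfloor i/h\rfloor}$.

Let $\kappa_C$ be the divergence between the distributions that $p(\cdot\mid C)$ and $q(\cdot\mid C)$ induce on the pieces of $C$. Then $K_j=\sum_Cp(C)\kappa_C$. We claim that

$$\sum_i(\alpha_i-\beta_i)\le\sqrt{6h\ell\kappa_C}.\tag{8}$$

*Case 1: $\ell<6h$.* Pinsker's inequality gives $\alpha_i-\beta_i\le\sqrt{\kappa_C/2}$ for every $i$, and (8) follows.

*Case 2: $\ell\ge6h$.* Apply the data processing inequality to the event $C_{\ell-1}$:

$$\kappa_C\ge\alpha_{\ell-1}\ln\frac1{\beta_{\ell-1}}-\ln2\ge\Big(\frac{\ell-h}{2h}-1\Big)\ln2\ge\frac{\ell}{6h}.$$

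The right side of (8) is then at least $\ell$, which bounds the left side.

Finally, $\ell\,p(C)\le2\sum_ip(C_i)$, so the quantities $\ell\,p(C)$ sum to at most $2L_j$ over all cells. Multiply (8) by $p(C)$, sum over the cells, and apply Cauchy–Schwarz. □

### B.3. Key Lemma 2

The tree $\mathcal B$ changes with both $j$ and $\theta$. We control it using only the numbers $N_i$ and $L_j$, which do not depend on $\mathcal B$.

**Lemma 5.** *There are numbers $\Psi_j$, independent of $\theta$ and $\mathcal B$, such that $\sum_x\mu(x)\psi(x)^2\le\Psi_j$, where $x$ ranges over the pieces, and*

$$\sum_j\Psi_j=O\big(h^2\log^2(2h)\,L\big).$$

*Proof.* We consider only nodes $x$ in pieces with $\mu(x)>0$. Let $g(x)=\log_2\big(\mu(F(x))/\mu(E(x))\big)$. Shrinkage of $\mathcal B$ under $\mu$ gives

$$\psi(x)\le h\Big(1+\frac{g(x)}{\log_2(k+1)}\Big).\tag{9}$$

Fix an integer $t\ge0$. If $g(x)>2t$, then $\mu(E(x))\le2^{-j-t}$ or $\mu(F(x))>2^{-j+t}$. We bound the $\mu$-mass of each case.

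*Case 1: $\mu(E(x))\le2^{-j-t}$.* Let $S$ be the set of nodes asked by the states in $I_{j+1}$. Then $|S|\le kN_{j+1}$.

The region $E(x)$ contains $x$ and a node outside the piece $Y$ of $x$. So $\mathsf{top}_{\mathcal A}(E(x))$ is a proper ancestor of $Y$, and it belongs to $I_{j+1}$. By Lemma 1(b), $E(x)$ contains a node of $S$.

For each $s\in S$, the states of $\mathcal B$ that contain $s$ are nested. Those of weight at most $2^{-j-t}$ therefore have a union of weight at most $2^{-j-t}$. Hence this case has mass at most $kN_{j+1}2^{-j-t}$.

*Case 2: $\mu(F(x))>2^{-j+t}$.* For $1\le i\le j-t$, let $\mathcal F_i$ be the set of internal states of $\mathcal B$ with weight in $(2^{-i},2^{-i+1}]$. The state $F(x)$ lies in one of these sets.

Let $E\in\mathcal F_i$ and $C'=\mathsf{top}_{\mathcal A}(E)$. Then $C'$ is internal and $\mu(C')>2^{-i}\ge2^{-j}$. Every non-singleton member of $P_j$ has weight at most $2^{-j}$, so $C'$ is not contained in a member of $P_j$. Thus $C'\in I_j$. It follows that $p(C')=\mu(C')>2^{-i}$, that is, $C'\in I_i$.

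The minimal members of $\mathcal F_i$ are disjoint, so Lemma 1(b) shows that there are at most $kN_i$ of them. By shrinkage, each is contained in at most $h$ members of $\mathcal F_i$. Hence $|\mathcal F_i|\le hkN_i$.

By Lemma 1(b) again, each member of $\mathcal F_i$ is the top of at most $k$ cells. Each cell has weight at most $2^{-j}$. This case therefore has mass at most $hk^22^{-j}\sum_{i\le j-t}N_i$.

*Combining the cases.* The cells have total weight at most $L_j$. So the mass of $\{g>2t\}$ is at most

$$m_{j,t}=\min\Big\{L_j,\ kN_{j+1}2^{-j-t}+hk^22^{-j}\sum_{i\le j-t}N_i\Big\}.$$

By (5), both $\sum_jN_{j+1}2^{-j-t}$ and $\sum_j2^{-j}\sum_{i\le j-t}N_i$ are at most $4L2^{-t}$. Therefore

$$\sum_jm_{j,t}\le L\min\{1,\ 8hk^22^{-t}\}.\tag{10}$$

Since $g^2\le\sum_{t\ge0}4(2t+1)\mathbf 1[g>2t]$, inequality (9) allows us to take

$$\Psi_j=2h^2\Big(L_j+\frac{\sum_{t\ge0}4(2t+1)m_{j,t}}{\log_2^2(k+1)}\Big).$$

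By (10), the numerators sum over $j$ to $O(L\log^2(8hk^2))$. The lemma follows because $\log(8hk^2)/\log(k+1)=O(\log2h)$. □

### B.4. Proof of Proposition 1

For $z\ge0$ we have $z\ln z-z+1\ge(1-z)_+^2/2$. Apply this with $z=p(Y)/\mu_j(Y)$, multiply by $\mu_j(Y)$, and sum over the pieces:

$$\sum_Y\frac{(-\Delta(Y))_+^2}{\mu_j(Y)}\le2K_j.$$

Lemmas 3 and 5, together with Jensen's inequality, give $\sum_Y\mu(Y)b(Y)^2\le\Psi_j$. Since $b\ge0$ and $\mu\ge(1-\theta)\mu_j$, Cauchy–Schwarz yields

$$-\sum_Y\Delta(Y)b(Y)\le\sum_Y(-\Delta(Y))_+\,b(Y)\le\sqrt{\frac{2K_j\Psi_j}{1-\theta}}.$$

Add the bound of Lemma 4 and integrate (7) over $\theta\in(0,1)$:

$$\mathsf{reg}(\mu_{j+1})-\mathsf{reg}(\mu_j)\le\Big(\sqrt{12hL_j}+\sqrt{8\Psi_j}\Big)\sqrt{K_j}.$$

Now sum over $j$. By Cauchy–Schwarz, (5), (6) and Lemma 5,

$$\mathsf{reg}(p)\le O(h\log2h)\sqrt{L\cdot\mathsf{KL}(p\|q)}.\qquad\square$$

## C. Proof of Theorem 2

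*Case 1: $\kappa\le3L$.* Let $\delta=\sqrt{\kappa/(3L)}$ and $M=\lceil4/\delta\rceil$. Let $\mathcal T_0$ be a single node. The hierarchy $\mathcal T_i$ has two hubs, namely its root and one child of the root. Each hub has $M$ copies of $\mathcal T_{i-1}$ attached as child subtrees.

Let $o_i$ be the optimal cost for the uniform distribution on the leaves of $\mathcal T_i$. In any decision tree on $\mathcal T_i$, the questions inside the target's copy contribute at least $o_{i-1}$ on average, by Lemma 1(a).

The first question lies outside at least $2M-1$ copies. After it, one hub and all of its copies still lie in a single state. The question of that state lies outside at least $M-1$ of those copies. Hence

$$o_i\ge o_{i-1}+\frac{3M-2}{2M},\qquad\text{so}\qquad o_L\ge L\Big(\frac32-\frac\delta4\Big).$$

Let $q$ be uniform on the leaves of $\mathcal T_L$. A vector $\sigma\in\{1,2\}^L$ names a favored hub at each level. The distribution $p_\sigma$ independently chooses, at each level, the favored hub with probability $(1+\delta)/2$ and the other hub otherwise, followed by a uniform copy.

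We have $\mathsf{KL}(p_\sigma\|q)\le L\delta^2\le\kappa$. Asking the favored hub first at each level shows that $\mathsf{OPT}(p_\sigma)\le L(3/2-\delta/2)$.

The average of the $p_\sigma$ is $q$. So any randomized tree costs at least $o_L$ under some $p_\sigma$. Its excess is at least $L\delta/4=\Omega(\sqrt{L\kappa}+\kappa)$.

*Case 2: $\kappa>3L$.* Let $q$ be uniform on a path with $N=\lfloor e^\kappa\rfloor$ nodes. Each question has at most three outcomes, so some target has expected depth at least $\log_3N$. The point mass at this target has optimal cost 1 and divergence $\ln N\le\kappa$. The excess is $\Omega(\kappa)$, and $\kappa\ge\sqrt{L\kappa}$. □

## D. Proof of Theorem 3

We may assume that $k\le n\le W$. By Lemma 2, an optimal tree has height at most $\Lambda=76(\lfloor\log_{k+1}W\rfloor+1)$.

Call a labeling $t:V\to\{1,\dots,\Lambda,\infty\}$ *valid* if:

1. for every $i\le\Lambda$, each component of $\{v:t(v)\ge i\}$ has at most $k$ nodes labeled $i$;
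2. no two adjacent nodes are labeled $\infty$.

The *charge* of $x$ is $t(x)$ if this is finite, and the largest label of a neighbor of $x$ otherwise.

Given a decision tree of height at most $\Lambda$, label each node by the phase in which it is asked, or by $\infty$ if it is never asked. This labeling is valid, and its charges equal the depths. Conversely, given a valid labeling, ask in phase $i$ all candidates labeled $i$. Each target is isolated no later than its charge. It thus suffices to minimize the weighted charge over valid labelings.

We do this from the leaves up. For a labeling of the subtree rooted at $v$, record $t(v)$, the largest label of a child of $v$, and a vector $(c_1,\dots,c_\Lambda)$. Here $c_i$ counts the nodes labeled $i$ in the component of $v$ among the nodes of the subtree with label at least $i$. We set $c_i=0$ for $i>t(v)$. For $i\le t(v)$,

$$c_i(v)=\mathbf 1[t(v)=i]+\sum_{u\text{ a child of }v}c_i(u).$$

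Merge the children one at a time. Discard combinations with some $c_i>k$ or with adjacent labels $\infty$, and keep the cheapest labeling for each record. Add the charge of a node when it is merged into its parent, and that of the root at the end.

There are $O(\Lambda^2(k+1)^\Lambda)$ records, and $(k+1)^\Lambda\le((k+1)W)^{76}$. Each of the $n-1$ merges examines all pairs of records, so the running time is polynomial in $W$. □

## E. Learning

### E.1. Proof of Theorem 4

Normalizing the weights to sum to 1 only improves the bound. Let $\rho=\lambda/(2\gamma^2)$. For the current object, let $d_i(x)$ be the depth of $x$ in the tree of expert $i$, and put

$$f(x)=-\frac1\rho\ln\sum_iw_ie^{-\rho(1+\lambda)d_i(x)}.$$

Fix any distribution $q$ and an optimal tree $\mathcal A$ for it. Let

$$p_i(x)=\frac{q(x)}{Z_i}\exp\big(\rho(\mathsf{dep}_{\mathcal A}(x)-(1+\lambda)d_i(x))\big),$$

where $Z_i$ is the normalizing constant. By (3),

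$$\ln Z_i=\rho\big(\mathsf{cost}_{p_i}(\mathcal A)-(1+\lambda)\mathbb E_{p_i}d_i\big)-\mathsf{KL}(p_i\|q)\le0.$$

Therefore $\mathbb E_q\,e^{\rho(\mathsf{dep}_{\mathcal A}-f)}=\sum_iw_iZ_i\le1$. Jensen's inequality gives $\mathsf{OPT}(q)\le\mathbb E_qf$.

This holds for every $q$. By the minimax theorem, some distribution over decision trees satisfies $\mathbb E\,\mathsf{dep}(x)\le f(x)$ for every $x$. Sample a tree from this distribution and use it to find the target $x$. Then multiply each $w_i$ by $\exp(\rho(f(x)-(1+\lambda)d_i(x)))$.

The new weights again sum to 1. In particular, the final weight of expert $i$ is at most 1. In terms of its initial weight $w_i$, this says that the values $f(x)$, summed over all objects, total at most $(1+\lambda)L_i+\rho^{-1}\ln(1/w_i)$.

For the running time, the game above has $n$ pure strategies for the target player and payoffs $\mathsf{dep}(x)-f(x)\in[-2n,n]$. Section 3.3 supplies best responses up to an additive $\delta/2$. Multiplicative weights over the targets then finds a mixture with $\mathbb E\,\mathsf{dep}\le f+\delta$ in $O(n^2\delta^{-2}\log n)$ iterations (Freund & Schapire, 1999). □

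### E.2. Proof of Corollary 2

Dong & Dinitz (2026, Theorem 1.3) give, for every start node $s$, a strategy that finds each target $x$ with $O(\omega\log(2+\mathrm{dist}(s,x)))$ questions.

Given a tree $\mathcal D$, let expert $t\in\{1,\dots,n\}$ follow $\mathcal D$ for $t$ questions. If it has not finished, it runs that strategy from the last node asked. Give this expert weight $1/(t(t+1))$.

Fix a target $x$ and a node $y\ne x$. The lowest state containing both asks a node on the path between them, at some step $t\le\mathsf{dep}_{\mathcal D}(y)$. Expert $t$ then costs at most $\mathsf{dep}_{\mathcal D}(y)+O(\omega\log(2+\mathrm{dist}(x,y)))$. For $y=x$, the same holds with $t=\mathsf{dep}_{\mathcal D}(y)$.

Apply Theorem 4 to a single object, and use

$$\frac{2\gamma^2}{\lambda}\ln(t(t+1))\le\lambda t+O(\lambda^{-1}\log(2/\lambda)).$$

We obtain a randomized tree $\mathcal D^+$ such that, for all $x$ and $y$,

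$$\mathbb E\,\mathsf{dep}_{\mathcal D^+}(x)\le(1+2\lambda)\mathsf{dep}_{\mathcal D}(y)+O\big(\omega\log(2+\mathrm{dist}(x,y))+\lambda^{-1}\log(2/\lambda)\big).$$

Take $\mathcal D$ optimal for $q$ and average over an optimal coupling of $p$ and $q$. By concavity of the logarithm, $\mathcal D^+$ has $p$-cost at most $(1+2\lambda)\mathsf{OPT}(q)+\mathsf{err}$, where $\mathsf{err}$ is the error term in the corollary.

Exchanging the roles of $p$ and $q$ gives $\mathsf{OPT}(q)\le(1+2\lambda)\mathsf{OPT}(p)+\mathsf{err}$. Combine the two bounds and rescale $\lambda$. □

### E.3. Proof of Theorem 5

**Upper Bound:** Let $c_x$ be the number of objects with target $x$, and let $s_x$ be the number of them among the first $t$ objects. Given these $t$ objects, the next target $X$ has distribution $p_t(x)=(c_x-s_x)/(m-t)$. The algorithm uses the estimate $q_t(x)=(s_x+1)/(t+n)$.

Put $o=\mathsf{offline}^*/m\ge1$ and $\kappa_t=\mathbb E\,\mathsf{KL}(p_t\|q_t)$. The best tree in hindsight shows that $\mathbb E\,\mathsf{OPT}(p_t)\le o$. By (2), the next object has expected cost at most $o+\gamma\sqrt{o\kappa_t}+\gamma^2\kappa_t$.

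By symmetry among the first $t+1$ positions, $\mathbb E\big[\mathbf 1[X=x]/(s_x+1)\big]\le1/(t+1)$. Hence

$$\mathbb E\,\frac{c_X-s_X}{s_X+1}=\mathbb E\,\frac{c_X+1}{s_X+1}-1\le\frac{m+n-t-1}{t+1}.$$

Jensen's inequality now gives

$$\kappa_t=\mathbb E\ln\frac{p_t(X)}{q_t(X)}\le\ln\Big(1+\frac n{t+1}\Big)+\ln\Big(1+\frac n{m-t}\Big).$$

Since $\ln(1+z)\le\min\{z,\sqrt z\}$, both $\kappa_t$ and $\sqrt{\kappa_t}$ are at most $\sqrt{n/(t+1)}+\sqrt{n/(m-t)}$. Summing over $0\le t<m$ bounds the excess cost by

$$4(\gamma\sqrt o+\gamma^2)\sqrt{nm}=O\big(\sqrt{n\cdot\mathsf{offline}^*}\big).$$

**Lower Bound:** Attach $g\ge5$ gadgets to a root. Each gadget is a path $u',u,v,v'$, with $u$ joined to the root. Thus $n=4g+1$. Draw $m\ge g$ targets independently and uniformly from the $2g$ leaves.

Every decision tree has average cost at least $5/2$:

- If it first asks the root, its second question isolates at most one of the two leaves of the gadget.
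- Otherwise the $2g-2$ leaves of the other gadgets remain together, and the second question isolates at most one of them. The depths then sum to at least $3(2g-3)+2+1+1\ge5g$.

So every online algorithm pays at least $5m/2$ in expectation.

In hindsight, we can ask the root and then the neighbor of the more frequent leaf of the gadget. This costs $5m/2-\frac12\sum_i|Y_i|$, where $Y_i$ is the difference between the two leaf counts of gadget $i$.

With $s=m/g\ge1$, we have $\mathbb EY_i^2=s$ and $\mathbb EY_i^4\le4s^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\sqrt s/2$. The expected excess is therefore at least $\sqrt{gm}/4$, while $\mathsf{offline}^*\le5m/2$.

Given the multiset of targets, their order is uniformly random. So some multiset forces an excess of $\Omega(\sqrt{n\cdot\mathsf{offline}^*})$. For $\lambda\le1/20$, the choice $m=\lfloor g/(20\lambda)^2\rfloor$ forces an additive term $\Omega(n/\lambda)$. □

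## F. Proof of Theorem 6

We use two standard facts about treewidth (see Flum & Grohe, 2006, Chapter 11).

1. If the treewidth is at most $\tau$, then for every node set $W$ one can delete at most $\tau+1$ nodes so that each component contains at most half of $W$.
2. If the treewidth exceeds $3r$, then there is a set $W$ of $2r+1$ nodes such that deleting at most $r$ nodes always leaves a component with at least $r+1$ nodes of $W$.

**Upper Bound:** Let $h=4(\tau+1)$. Let $E'$ lie $h$ levels below $E$ in a $\mu$-optimal tree, and let $W$ consist of the $h$ nodes asked on the way. Apply the first fact to $W$ in the subgraph induced by $E$. Ask the resulting separator, and then follow the original tree restricted to the component found, as in Lemma 1(a).

No target loses more than $\tau+1$ questions. Targets in $E'$ skip at least $h/2$ questions, so they save at least $\tau+1$ overall. Optimality gives $\mu(E')\le\mu(E)/2$. The problem is therefore $h$-shrinking, and Proposition 1 applies.

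**Lower Bound:** Let $r=\lfloor(\tau-1)/3\rfloor\ge1$, and take $W$ from the second fact. Let $q$ be uniform on $W$, and let $\mathcal A$ be optimal for $q$.

For each of the first $r$ questions, follow the child that contains a majority of $W$. Such a child exists by the choice of $W$, since any two majorities intersect. The state reached has at least two nodes, so some $x\in W$ has depth $d\ge r+1$.

For the point mass at $x$, inequality (1) reads $d-1\le\gamma(G)\sqrt{d\ln(2r+1)}$. Hence

$$\gamma(G)\ge\frac{r}{\sqrt{(r+1)\ln(2r+1)}}.\qquad\square$$
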